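\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Diffusion coefficient estimation under an integrable drift]{Estimation of a H\"older continuous diffusion coefficient when the drift is merely integrable}
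\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much drift can be ignored when a $\lambda$-H\"older diffusion coefficient is estimated from $n$ equidistant observations on a fixed time interval. The drift is only assumed to lie in an $L_p$-ball with $1\le p<2$, so that Girsanov's theorem gives no control over it. We determine the minimax rate in every $L_q$-norm, $2\le q\le\infty$. For $p=1$ it is $n^{-\lambda/(2\lambda+1)}$ in $L_2$ and $n^{-\lambda/(2\lambda+2)}$ in the supremum norm. For $p>1$ it matters whether the drift has memory: in the supremum norm a drift $b(t,X_t)$ costs $n^{-p\lambda/(2\lambda+2)}$, whereas a path-dependent drift costs $n^{-p\lambda/(2p\lambda+2)}$. A single histogram-type estimator attains all these rates. The main tool is an $L_p$-version of F\"ollmer's energy bound for the drift of a time-reversed diffusion. We also show that the inverse Gamma posterior based on the Gaussian pseudo-likelihood keeps its $L_2$-rate if and only if $p\ge4/3$, and we repair it for smaller $p$.
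\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}
In high-frequency statistics it is customary to estimate the volatility as if there were no drift. Suppose that
\begin{equation}\label{sde}
\dd X_t=b_t\,\dd t+s(t)\,\dd W_t,\qquad X_0=0,\quad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion and the dispersion coefficient $s$ is deterministic and H\"older continuous of order $\lambda\in(0,1]$. The data are $\mathcal X_n=\{X_{t_0},\dots,X_{t_n}\}$ with $t_i=i/n$, and the target is $s^2$.

\cite{gmss} treat this problem for a fixed regular drift $b_t=b(t,X_t)$. They set the drift to zero in the likelihood, use a histogram prior with inverse Gamma heights, and justify the omission of the drift by Girsanov's theorem. They obtain the contraction rate $n^{-\lambda/(2\lambda+1)}$ in $L_2$ and the slower rate $n^{-\lambda/(2\lambda+2)}$ in the supremum norm. They suspect that the latter is a by-product of their proof.

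A change of measure needs control of the energy $\int b_t^2\,\dd t$. Equation \eqref{sde}, however, only needs an integrable drift, and the path then still determines $s$. We study the range between these two conditions. How well can a drift of bounded $L_p$-norm, $1\le p<2$, imitate a change in the volatility?

\subsection{Related literature}
For regular drifts, minimax rates are given in \cite{hoffmann}, and uniform rates for kernel estimators in \cite{kristensen}. Drifts of infinite energy arise in the drift burst model of \cite{cor}, where $b_t$ explodes like a power of the distance to a fixed time. \cite{altz} construct volatility estimators that withstand such episodes. These works prescribe the form of the explosion, whereas we only restrict the size of the drift.

The closest minimax results concern other nuisance terms. \cite{jr} find the effect of jumps on the rate for the integrated volatility, and \cite{liu} obtains lower bounds for integrated functionals from jumps that react to the price. \cite{wang} and \cite{shen} find the effect of a H\"older mean on variance estimation in regression. \cite{liugao} show that contaminating a fraction $\epsilon$ of an independent sample costs $\epsilon^{\lambda/(\lambda+1)}$ in pointwise density estimation. None of these results covers a drift that lies in an $L_p$-ball and depends on the state or on the past.

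We borrow several devices. Cosines of increments were used to estimate volatility by \cite{tt} and \cite{jr}. Our comparison of nested bins is a variant of the reversed Lepski rule of \cite{liugao}. Combining forward and backward martingales is an idea of \cite{lz}. Time reversal under finite energy is due to \cite{follmer}; see also \cite{ccgl}. The first step in our Appendix adapts the $L_2$-estimate for logarithmic gradients of \cite{br}. For stationary equations in higher dimensions, \cite{bps} show that the $L_1$-analogue of that estimate is false. We do not know of an earlier proof of the $L_p$-estimate in Theorem~\ref{thm:rev} below.

\subsection{Approach and results}
We show that the minimax rate in the supremum norm is
\[
\Big(\frac{\log n}{n}\Big)^{\frac{\lambda}{2\lambda+1}}+
\begin{cases}
n^{-\frac{p\lambda}{2\lambda+2}}&\text{for drifts of the form } b(t,X_t),\\[3pt]
n^{-\frac{p\lambda}{2p\lambda+2}}&\text{for adapted drifts,}
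\end{cases}
\]
and we find the corresponding rates in $L_q$ for $2\le q<\infty$. The upper and lower bounds agree up to constants. For $p=1$ the minimax rates in $L_2$ and $L_\infty$ are exactly the two rates of \cite{gmss}, although their posterior is not uniformly consistent over this class.

The two cases differ for the following reason. A drift that remembers the last observation can push the process away from it, which changes the variance of the next increment to first order. A drift $b(t,X_t)$ could do the same only if the current position revealed where the process came from. That information is measured by the drift of the time-reversed process. We prove that the reversed drift is controlled in $L_p$ by the forward one, and this removes the first-order effect.

The matching lower bound uses rare periodic traps, which erase the Brownian contribution to an increment.

\subsection{Organisation of this paper}
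Section~\ref{sec:setup} defines the model classes and the procedures. The results are stated and discussed in Section~\ref{sec:asymp} and proved in Section~\ref{sec:proofs}. The estimate for the reversed drift is proved in Appendix~\ref{app}.

\subsection{Frequently used notation}
The norm of $L_q[0,1]$ is $\|\cdot\|_q$. We put $I_i=(t_{i-1},t_i]$ and $Y_i=X_{t_i}-X_{t_{i-1}}$. The $N(0,v)$ density is $\phi_v$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $p$, $q$, the constants in Assumption~\ref{standing} and the prior parameters.

\section{Assumptions and Bayesian setup}\label{sec:setup}

Fix $0<\lambda\le1$, $0<\kappa<\cK$, $L,A>0$ and $1\le p<2$.

\begin{assump}\label{standing}
The process $X$ satisfies \eqref{sde} on some filtered probability space, and
\begin{itemize}
\item[(a)] $\kappa\le s\le\cK$ and $|s(u)-s(v)|\le L|u-v|^\lambda$ for all $u,v\in[0,1]$;
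\item[(b)] $b$ is progressively measurable and $\ee\int_0^1|b_t|^p\,\dd t\le A^p$.
\end{itemize}
\end{assump}

We call the expectation in (b) the \emph{cost} of the drift.

\begin{defin}
The class $\cA_p$ consists of all models satisfying Assumption~\ref{standing}. Its subclass $\cM_p$ consists of those with $b_t=b(t,X_t)$ for a Borel function $b$ such that $\sup_{t,x}|b(t,x)|/(1+|x|)<\infty$.
\end{defin}

No common bound is imposed on the last supremum. Its finiteness ensures that \eqref{sde} has a unique weak solution, which is Markov and has finite energy; see Section 5.3.B in \cite{ks}.

We first recall the posterior $\Pi_n(\cdot\mid\mathcal X_n)$ of \cite{gmss}. The unit interval is divided into $N\asymp n^{1/(2\lambda+1)}$ bins, and a bin $B$ consists of $m_B\asymp n/N$ consecutive intervals $I_i$. We write $i\in B$ if $I_i\subset B$. The function $s^2$ is modelled as $\theta=\sum_B\theta_B\ind_B$ with independent $\mathrm{IG}(\alpha,\beta)$ heights. Under the Gaussian likelihood with zero drift, the heights are a posteriori independent and
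\begin{equation}\label{post}
\theta_B\mid\mathcal X_n\sim\mathrm{IG}(\alpha+m_B/2,\ \beta+nZ_B/2),\qquad Z_B=\sum_{i\in B}Y_i^2 .
\end{equation}

Our procedure replaces the statistic $Z_B$. Let $l_*$ be the integer with $2^{l_*}\le n^{1/(2\lambda+1)}<2^{l_*+1}$. For $0\le l\le l_*$, the bins of level $l$ are
\[
\big(\lfloor (k-1)n2^{-l}\rfloor/n,\ \lfloor kn2^{-l}\rfloor/n\big],\qquad k=1,\dots,2^l .
\]
These partitions are nested. For large $n$ the bins of level $l$ have lengths between $2^{-l-1}$ and $2^{-l+1}$. The average
\[
\hat c_B=\frac1{m_B}\sum_{i\in B}\cos(\sqrt n\,Y_i)
\]
estimates $e^{-s^2/2}$ on $B$. We correct these averages from the coarsest level to the finest. At level $0$ put $\tilde c_B=\hat c_B$. If $B$ has level $l\ge1$ and lies in the bin $B'$ of level $l-1$, let $\tilde c_B$ be the point nearest to $\hat c_B$ in
\begin{equation}\label{clip}
\big[\tilde c_{B'}-(3+6L)2^{-l\lambda},\ \tilde c_{B'}+(3+6L)2^{-l\lambda}\big].
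\end{equation}
On each bin $B$ of level $l_*$ the estimator $\hat s^2$ takes the value
\[
\hat s_B^2=-2\log\big((\tilde c_B\vee e^{-\cK^2/2})\wedge e^{-\kappa^2/2}\big).
\]
Finally, $\widetilde\Pi_n(\cdot\mid\mathcal X_n)$ denotes the pseudo-posterior obtained from \eqref{post}, on the bins of level $l_*$, by substituting $m_B\hat s_B^2$ for $nZ_B$. The construction does not use $p$, $A$ or $q$, and it is the same for $\cM_p$ and $\cA_p$.

\section{Asymptotic theory}\label{sec:asymp}

\subsection{Generalities}
Consider a model in $\cM_p$. Let $\rho(t,\cdot)$ be the density of $X_t$, and put $\cG_t=\sigma(X_u:u\ge t)$. We use the time reversal theorem of \cite{follmer} for diffusions of finite energy. After a deterministic time change it reads as follows. For almost every $t$ the density is absolutely continuous, and the score
\[
z_t=(\partial_x\log\rho)(t,X_t)
\]
satisfies $\ee\int_u^1z_t^2\,\dd t<\infty$ for all $u>0$. Moreover, the $\cG_t$-measurable variables
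\begin{equation}\label{back}
\bar M_t=X_t-X_1+\int_t^1\big(b_u-s^2(u)z_u\big)\,\dd u,\qquad 0<t\le1,
\end{equation}
are such that, for $0<u<t$, the increment $\bar M_t-\bar M_u$ is centred Gaussian and independent of $\cG_t$.

The energy is not bounded over $\cM_p$, so we need a different estimate for $z$. The next theorem takes the place of the Girsanov argument.

\begin{thm}\label{thm:rev}
Let $1<p<2$. There is a constant $C$, depending only on $p$, $\kappa$ and $\cK$, such that every model in $\cM_p$ satisfies
\[
\ee\int_0^1|z_t|^p\,\dd t\le C\Big(1+\ee\int_0^1|b(t,X_t)|^p\,\dd t\Big).
\]
\end{thm}

\subsection{Minimax and posterior contraction rates}
Put $\eps_{n,q}=n^{-\lambda/(2\lambda+1)}$ for $q<\infty$ and $\eps_{n,\infty}=(\log n/n)^{\lambda/(2\lambda+1)}$. For $\cC\in\{\cM_p,\cA_p\}$ define
\[
r_n=\eps_{n,q}+h_n^{\lambda+1/q},\qquad
h_n=\begin{cases}n^{-p/(2\lambda+2)}&\text{if }\cC=\cM_p,\\ n^{-p/(2p\lambda+2)}&\text{if }\cC=\cA_p.\end{cases}
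\]
As the proofs show, $h_n$ is the width of the largest bump in $s$ that the drift can hide. The next two theorems identify $r_n$ as the minimax rate.

\begin{thm}\label{thm:upper}
Let $1\le p<2$, $2\le q\le\infty$ and $\cC\in\{\cM_p,\cA_p\}$. For every sequence $M_n\to\infty$,
\[
\sup_{\cC}\pp\big(\|\hat s^2-s^2\|_q\ge M_nr_n\big)\to0 .
\]
\end{thm}

\begin{thm}\label{thm:lower}
In the same setting there is a constant $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\cC}\pp\big(\|T_n-s^2\|_q\ge c\,r_n\big)>0,
\]
where the infimum is over all estimators based on $\mathcal X_n$.
\end{thm}

\begin{cor}\label{cor:post}
In the setting of Theorem~\ref{thm:upper}, if $q<\infty$, then
\[
\sup_{\cC}\ee\big[\widetilde\Pi_n(\|\theta-s^2\|_q\ge M_nr_n\mid\mathcal X_n)\big]\to0 .
\]
For $q=\infty$ the same holds with $r_n+\eps_{n,2}\sqrt{\log n}$ in place of $r_n$.
\end{cor}

The unmodified posterior tolerates less drift.

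\begin{prop}\label{prop:gauss}
Let $\cC\in\{\cM_p,\cA_p\}$. The convergence
\[
\sup_{\cC}\ee\big[\Pi_n(\|\theta-s^2\|_2\ge M_n\eps_{n,2}\mid\mathcal X_n)\big]\to0
\]
holds for all $M_n\to\infty$ if and only if $p\ge4/3$. For $p=1$ the posterior $\Pi_n$ is not uniformly consistent in $L_2$.
\end{prop}

\subsection{Discussion}

\begin{rem}
For $q=2$ we always have $r_n\asymp n^{-\lambda/(2\lambda+1)}$, because $h_n\le n^{-1/(2\lambda+2)}$ and $(2\lambda+1)^2>4\lambda(\lambda+1)$. For $q=\infty$, a drift $b(t,X_t)$ leaves the driftless rate unchanged if and only if
\[
p\ge\frac{2\lambda+2}{2\lambda+1},
\]
while an adapted drift slows it down for every $p<2$. For example, if $\lambda=1$ and $p=4/3$, the two rates are $(\log n/n)^{1/3}$ and $n^{-2/7}$.
\end{rem}

\begin{rem}
There is a simple reason why $n^{-\lambda/(2\lambda+2)}$ appears both here and in Theorem 2 of \cite{gmss}. Their proof bounds a maximum over bins of length $h$ by a root sum of squares, which gives the error $n^{-1/2}/h$. Gaussian noise is spread over all bins and does not attain this bound. An integrable drift can spend its whole budget in one bin, and Theorem~\ref{thm:lower} shows that no estimator escapes the resulting rate.
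\end{rem}

\begin{rem}
The drifts in our lower bound for $\cM_p$ are bounded Borel functions. By Girsanov's theorem and dominated convergence, mollifying such a function changes its cost, and the law of $X$ in total variation, by arbitrarily little. Applying the proof with $A/2$ in place of $A$, we see that Theorem~\ref{thm:lower} remains true if $\cM_p$ is restricted to bounded Lipschitz drifts. Each of these satisfies the assumptions of \cite{gmss}. Our rates describe the worst case over the class, and not the behaviour at one fixed regular drift.
\end{rem}

\begin{rem}
The procedure needs $\lambda$, $L$, $\kappa$ and $\cK$. We do not address adaptation to these constants, random dispersion coefficients, or the coverage of credible sets.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds}
For $t\in I_i$ put $\gamma(t)=\exp(-\frac n2\int_t^{t_i}s^2)$, and let $c_i=\exp(-\frac n2\int_{I_i}s^2)$. It\^o's formula for $\gamma(t)\cos(\sqrt n(X_t-X_{t_{i-1}}))$ gives
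\begin{equation}\label{ito}
\cos(\sqrt n\,Y_i)=c_i+\xi_i+d_i,
\end{equation}
where
\begin{align*}
\xi_i&=-\sqrt n\int_{I_i}\gamma(t)\sin\big(\sqrt n(X_t-X_{t_{i-1}})\big)s(t)\,\dd W_t,\\
d_i&=-\sqrt n\int_{I_i}\gamma(t)\sin\big(\sqrt n(X_t-X_{t_{i-1}})\big)b_t\,\dd t .
\end{align*}
Each stochastic integral $\xi_i$ has quadratic variation at most $\cK^2$. Also $|d_i|\le a_i:=\sqrt n\int_{I_i}|b_t|\,\dd t$, and by H\"older's inequality
\begin{equation}\label{ai}
\ee\sum_{i=1}^na_i^p\le A^pn^{1-p/2}.
\end{equation}
For adapted drifts nothing more is needed. For drifts without memory there is cancellation.

\begin{lemma}\label{lem:cancel}
For a model in $\cM_p$ one can write $d_i=\eta_i+\delta_i$, where $\eta_n,\eta_{n-1},\dots,\eta_1$ is a martingale difference sequence, $|\eta_i|\le a_i$, and
\[
\ee\sum_{i=1}^n|\delta_i|\lesssim n^{1-p/2}.
\]
\end{lemma}

\begin{proof}
For $p=1$ take $\eta_i=0$ and use \eqref{ai}. Let $p>1$. Put $\eta_1=0$, so that $|\delta_1|\le1+a_1^p$. For $i\ge2$ put
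\[
\eta_i=-\sqrt n\int_{I_i}\gamma(t)\sin\big(\sqrt n(\bar M_t-\bar M_{t_{i-1}})\big)\,b(t,X_t)\,\dd t .
\]
This variable is $\cG_{t_{i-1}}$-measurable and bounded by $a_i$. The factor $b(t,X_t)$ is $\cG_t$-measurable, while the sine is symmetric and independent of $\cG_t$. As $\cG_{t_i}\subset\cG_t$, we get $\ee[\eta_i\mid\cG_{t_i}]=0$.

Let $\bar a_i=\sqrt n\int_{I_i}|b_t-s^2(t)z_t|\,\dd t$. By \eqref{back}, the arguments of the sines in $d_i$ and $\eta_i$ differ by at most $\bar a_i$. Hence
\[
|\delta_i|\le a_i\min(2,\bar a_i)\le2a_i\bar a_i^{\,p-1}\le2(a_i^p+\bar a_i^{\,p}).
\]
By Theorem~\ref{thm:rev}, the bound \eqref{ai} holds for the $\bar a_i$ too, with another constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a bin $B$ of level $l$ put $x_B=m_B2^{-l\lambda}/2$. Then $x_B\asymp n2^{-l(1+\lambda)}\ge1$. Call $B$ \emph{noisy} if $|\sum_{i\in B}\xi_i|>x_B$, \emph{shifted} if $|\sum_{i\in B}d_i|>x_B$, and \emph{bad} if it is noisy or shifted.

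\emph{Step 1: a pathwise bound.} The function $c(t)=e^{-s^2(t)/2}$ is $\lambda$-H\"older with constant $L$, and $c_i$ is one of its values on the closure of $I_i$. If $B$ is not bad, \eqref{ito} therefore gives
\[
|\hat c_B-c(t)|\le(1+2L)2^{-l\lambda},\qquad t\in B .
\]
If its parent $B'$ is not bad either, then $|\hat c_B-\hat c_{B'}|\le(3+6L)2^{-l\lambda}$.

Let $l(t)$ be the first level at which the bin containing $t$ is bad, with $l(t)=l_*$ if there is none. By induction, $\tilde c_B=\hat c_B$ for the bins containing $t$ whose level is below $l(t)$. By \eqref{clip}, all later changes add up to at most a constant times $2^{-l(t)\lambda}$. The map from $\tilde c_B$ to $\hat s_B^2$ is bounded and Lipschitz, and it sends $c(t)$ to $s^2(t)$. Thus
\begin{equation}\label{pathwise}
|\hat s^2(t)-s^2(t)|\lesssim2^{-l(t)\lambda}.
\end{equation}
As $2^{-l_*\lambda}\asymp\eps_{n,2}$, it remains to bound the contributions of noisy and of shifted bins to \eqref{pathwise}.

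\emph{Step 2: noisy bins.} By the exponential martingale inequality, a bin of level $l$ is noisy with probability at most $2\exp(-c_0n2^{-l(2\lambda+1)})$, for some $c_0>0$. For $q<\infty$, the expected contribution of noisy bins to $\|\hat s^2-s^2\|_q^q$ is then at most a constant times
\[
\sum_{l\le l_*}2^{-l\lambda q}\exp\big(-c_02^{(l_*-l)(2\lambda+1)}\big)\lesssim2^{-l_*\lambda q}.
\]
For $q=\infty$ take a union bound over the at most $2n$ bins. For a large constant $C$, with probability tending to one there is no noisy bin with $2^{-l}\ge C(\log n/n)^{1/(2\lambda+1)}$. In both cases the contribution to the norm is of order $\eps_{n,q}$.

\emph{Step 3: shifted bins.} Let $Q_l$ be the number of shifted bins of level $l$. Put $\omega=1+\lambda$ for $\cM_p$ and $\omega=1+p\lambda$ for $\cA_p$, so that $h_n^\omega=n^{-p/2}$. We claim that
\begin{equation}\label{count}
\ee Q_l\lesssim(2^lh_n)^\omega .
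\end{equation}
For $\cA_p$, Jensen's inequality shows that a shifted bin has $\sum_{i\in B}a_i^p\gtrsim n2^{-l(1+p\lambda)}$, and \eqref{count} follows from \eqref{ai}. For $\cM_p$ we use Lemma~\ref{lem:cancel} and the inequality $\ee|\sum\eta_i|^p\le2\sum\ee|\eta_i|^p$ of \cite{vbe} for martingale differences. They give
\[
\pp(B\text{ is shifted})\lesssim x_B^{-p}\sum_{i\in B}\ee a_i^p+x_B^{-1}\sum_{i\in B}\ee|\delta_i| .
\]
Since $x_B\gtrsim1$, summation over the bins of level $l$ yields $\ee Q_l\lesssim n^{-p/2}2^{l(1+\lambda)}$, which is \eqref{count}.

Fix $M\ge1$. By \eqref{count}, outside an event of probability $\lesssim M^{-\omega}$ every shifted bin has $2^{-l}\le Mh_n$. This settles the case $q=\infty$. For $q<\infty$ we have $1+q\lambda>\omega$, because $q\ge2>p$. So the expected contribution of the remaining shifted bins to $\|\hat s^2-s^2\|_q^q$ is at most a constant times
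\[
\sum_{l:\,2^{-l}\le Mh_n}2^{-l(1+q\lambda)}\,\ee Q_l\lesssim M^{1+q\lambda-\omega}\,h_n^{1+q\lambda}.
\]
Apply Markov's inequality, let $n\to\infty$, and then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
A draw from $\widetilde\Pi_n$ can be written as $\theta_B=(\beta+m_B\hat s_B^2/2)/\Gamma_B$. Here the $\Gamma_B$ are Gamma variables with shape $\alpha+m_B/2$ and unit scale, independent of the data. Hence
\[
|\theta_B-\hat s_B^2|\le\big(\beta+\cK^2|\Gamma_B-m_B/2|\big)/\Gamma_B .
\]
By the usual moment and tail bounds for Gamma variables, the right side has $q$th moment $\lesssim m_B^{-q/2}$ for large $n$. With probability tending to one it is also $\lesssim(\log n/m_B)^{1/2}$ for all $B$ at once. Since $m_B^{-1/2}\asymp\eps_{n,2}$, the claim follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Write $Y_i=Y_i^0+u_i$ with $u_i=\int_{I_i}b_t\,\dd t$, and put $Z_B^0=\sum_{i\in B}(Y_i^0)^2$. With Gamma variables as above, couple the posteriors with and without drift by
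\[
\theta_B=(\beta+nZ_B/2)/\Gamma_B,\qquad\theta_B^0=(\beta+nZ_B^0/2)/\Gamma_B .
\]
The proof of Theorem 1 in \cite{gmss} gives $\ee\|\theta^0-s^2\|_2^2\lesssim\eps_{n,2}^2\asymp N/n$, with a constant that is uniform under Assumption~\ref{standing}(a).

Let $p\ge4/3$. The $\ell_{4/3}$-norm of $(u_i)$ is at most $n^{-1/4}\|b\|_{4/3}$, and the $\ell_4$-norm of $(Y_i^0)$ is $O_{\pp}(n^{-1/4})$. Thus, uniformly over $\cA_p$,
\[
\sum_B|Z_B-Z_B^0|\le2\|Y^0\|_{\ell_4}\|u\|_{\ell_{4/3}}+\|u\|_{\ell_{4/3}}^2=O_{\pp}(n^{-1/2}).
\]
The mean of $\|\theta-\theta^0\|_2^2$ over the $\Gamma_B$ is $\lesssim N\sum_B(Z_B-Z_B^0)^2=O_{\pp}(N/n)$. This proves sufficiency.

Let $p<4/3$, and take $b(t,x)=An^{1/p}\ind_{I_1}(t)$. In the first bin, $Z_B-Z_B^0=A^2n^{2/p-2}(1+o_{\pp}(1))$. With probability tending to one,
\[
\|\theta-\theta^0\|_2\gtrsim\sqrt N\,n^{2/p-2}\asymp n^{2/p-3/2}\eps_{n,2}.
\]
This is of larger order than $\eps_{n,2}$, and it tends to infinity if $p=1$.
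\end{proof}

\subsection{Lower bounds}
We first construct the traps. A trap steers the process to the lattice point nearest to its starting position, so that the increment no longer depends on the dispersion coefficient. Its cost stays bounded because $p<2$.

\begin{lemma}\label{lem:trap}
Let $\sigma\colon[0,1]\to[\kappa,\cK]$ be measurable, $r>0$ and $0<\eps<1$. Let $v$ be $2r$-periodic in $x$, with
\[
v(t,x)=-\frac{x}{1-t+\eps}-\frac{2\sigma^2(t)\,x}{(1+\eps)r^2-x^2},\qquad -r\le x<r .
\]
Let $\dd V_t=v(t,V_t)\,\dd t+\sigma(t)\,\dd W_t$, with $V_0$ uniform on $[-r,r]$. Then
\[
\ee\int_0^1|v(t,V_t)|^p\,\dd t\lesssim r^p+r^{-p}
\]
uniformly in $r$ and $\eps$. For fixed $r$, we have $V_1\to0$ in probability as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $D_t\in[-r,r)$ be $V_t$ reduced modulo $2r$. As a function of $V_t$, the square $D_t^2$ is continuous and piecewise quadratic with concave kinks. By the It\^o--Tanaka formula,
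\[
\dd(D_t^2)\le\big(2D_tv(t,D_t)+\sigma^2\big)\,\dd t+2\sigma D_t\,\dd W_t .
\]
An inequality between differentials means that the difference of the two sides is monotone.

Both terms of $v$ point towards zero. Keeping only the first, we obtain
\begin{equation}\label{bridge}
\ee\frac{D_t^2}{(1-t+\eps)^2}\le r^2+\int_0^t\frac{\cK^2\,\dd u}{(1-u+\eps)^2}\le r^2+\frac{\cK^2}{1-t+\eps}.
\end{equation}
By Jensen's inequality and $p<2$, the first term of $v$ has cost $\lesssim r^p+1$.

Now keep only the second term, and put $H_t=(1+\eps)r^2-D_t^2\in[\eps r^2,2r^2]$. Then
\[
\dd H_t\ge\sigma^2(4D_t^2/H_t-1)\,\dd t-2\sigma D_t\,\dd W_t .
\]
Let $f_a(x)=x^a/a$ for $0<a\le1$, and $f_0=\log$. Up to a martingale differential,
\begin{equation}\label{wall}
\dd f_a(H_t)\ge\sigma^2H_t^{a-2}\big((2+2a)D_t^2-H_t\big)\,\dd t\ge\big(\kappa^2r^2H_t^{a-2}-Cr^{2a-2}\big)\,\dd t .
\end{equation}
For the last inequality, note that $2D_t^2-H_t\ge2r^2-3H_t$. This is at least $r^2$ if $H_t\le r^2/3$, and otherwise $H_t\asymp r^2$. With $a=2-p$, \eqref{wall} gives
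\[
r^2\,\ee\int_0^1H_t^{-p}\,\dd t\lesssim r^{4-2p}+r^{2-2p}.
\]
The second term of $v$ is at most $2\cK^2r/H_t$ in absolute value, so it has cost $\lesssim r^{2-p}+r^{-p}$. The first claim follows.

With $a=0$, \eqref{wall} shows that $\log(2r^2/H_t)+Cr^{-2}(1-t)$ is a nonnegative supermartingale. Its initial mean is $\lesssim1+r^{-2}$, and its value is at least $\log(2/\eps)$ when $|V_t|=r$. So the probability that $V$ leaves $(-r,r)$ tends to zero with $\eps$. If it does not leave, then $V_1=D_1$, and $\ee D_1^2\to0$ by \eqref{bridge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat the two terms of $r_n$ separately.

\emph{The term $\eps_{n,q}$.} This part is classical. For $b=0$ the increments are independent and Gaussian, and the Kullback--Leibler divergence between the laws under $s$ and $s'$ is $\lesssim n\|s-s'\|_2^2$. The hypotheses in Sections 2.6.1 and 2.6.2 of \cite{tsybakov}, added to the constant $(\kappa+\cK)/2$, therefore give the bound for $q=2$ and $q=\infty$. For other $q$ use $\|\cdot\|_q\ge\|\cdot\|_2$.

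For the second term let $h=c_1h_n$, with a small constant $c_1>0$, and put
\[
s_0(t)=\kappa,\qquad s_1(t)=\kappa+L\big(h^\lambda-|t-1/2|^\lambda\big)_+ .
\]
For large $n$ both functions satisfy Assumption~\ref{standing}(a), and $\|s_1^2-s_0^2\|_q\gtrsim h^{\lambda+1/q}$. Let $v_i=n\int_{I_i}s_1^2$. Then $0\le v_i-\kappa^2\lesssim h^\lambda$. As $nh\to\infty$, we have $v_i\ne\kappa^2$ for at most $4nh$ indices.

\emph{The class $\cA_p$.} Take the dispersion coefficient $s_0$ and the drift $b_t=n\vartheta_i(X_t-X_{t_{i-1}})$ on $I_i$, where $\vartheta_i$ solves $\kappa^2\int_0^1e^{2\vartheta_iu}\,\dd u=v_i$. The $Y_i$ are independent with laws $N(0,v_i/n)$. So the data have exactly the same law as under $s_1$ with zero drift. Since $0\le\vartheta_i\lesssim h^\lambda$, the cost is $\lesssim h(\sqrt n\,h^\lambda)^p=c_1^{1+p\lambda}$, which is below $A^p$ for small $c_1$. Under one of these two models, any estimator errs by at least $\|s_1^2-s_0^2\|_q/2$ with probability at least $1/2$.

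\emph{The class $\cM_p$.} We use random drift functions. On $I_i$ rescale time to $u=n(t-t_{i-1})$ and space to $y=\sqrt n\,x$. The dispersion coefficient becomes $\sigma(u)=s(t_{i-1}+u/n)$. A cost computed in the new variables has to be multiplied by $n^{p/2-1}$.

In the new variables, a \emph{trap of radius $r$} is the drift
\[
\zeta+v(u,\,y-\zeta u-U),
\]
where $v$ is as in Lemma~\ref{lem:trap}, $U$ is uniform on $[-r,r]$, and $\zeta\sim N(0,\kappa^2/2)$ is independent of $U$. Subtracting $\zeta u+U$ from the rescaled process gives a diffusion with drift $v$. It is independent of $\zeta$, and its initial value is uniform modulo $2r$, whatever the value of $X_{t_{i-1}}$. Hence, after averaging over $U$ and $\zeta$, the increment $\sqrt n\,Y_i$ is independent of the past and distributed as $\zeta+V_1-V_0$. Since $V_1\to0$ in probability and $\zeta$ is an independent Gaussian variable, this law converges in total variation, as $\eps\to0$, to
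\[
P_r=N(0,\kappa^2/2)*\mathrm{Unif}[-r,r].
\]
The limit does not depend on $s$. The mean cost of the trap is $\lesssim n^{p/2-1}(r^p+r^{-p})$.

Next we use Khintchine's representation of a normal law as a mixture of uniform laws:
\[
\phi_a(x)=\int_{|x|}^\infty\frac{\psi_a(r)}{2r}\,\dd r,\qquad\psi_a(r)=\frac{2r^2}{a}\phi_a(r).
\]
With $g_i=\psi_{v_i-\kappa^2/2}-\psi_{\kappa^2/2}$ it gives
\begin{equation}\label{khin}
N(0,v_i)-N(0,\kappa^2)=\int_0^\infty P_r\,g_i(r)\,\dd r .
\end{equation}
For $a\in[\kappa^2/2,\cK^2]$ we have $|\partial_a\psi_a(r)|\lesssim r^2(1+r^2)e^{-r^2/(2\cK^2)}$, and so
\begin{equation}\label{gcost}
\int_0^\infty|g_i(r)|(r^p+r^{-p})\,\dd r\lesssim v_i-\kappa^2 .
\end{equation}
The positive and negative parts $g_i^+$ and $g_i^-$ have the same integral, which we call $\pi_i$.

We now define two priors on the drift, each independent over the intervals $I_i$. With probability $1/(1+\pi_i)$ the drift is zero on $I_i$. Otherwise it is a trap, whose radius has density $g_i^+/\pi_i$ when the dispersion coefficient is $s_0$, and $g_i^-/\pi_i$ when it is $s_1$. Every realisation is a bounded Borel function of $(t,x)$.

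Under each of the two mixtures the variables $\sqrt n\,Y_i$ are independent. As $\eps\to0$, their laws converge in total variation to
\[
\frac{N(0,\kappa^2)+\int P_r\,g_i^+(r)\,\dd r}{1+\pi_i}\qquad\text{and}\qquad\frac{N(0,v_i)+\int P_r\,g_i^-(r)\,\dd r}{1+\pi_i},
\]
respectively. These two limits are equal by \eqref{khin}. For each $n$ we can thus choose $\eps$ so that the two mixture laws of $\mathcal X_n$ are within $1/4$ in total variation.

By \eqref{gcost}, the mean cost under either prior is $\lesssim nh\cdot h^\lambda n^{p/2-1}=c_1^{1+\lambda}$. For small $c_1$, Markov's inequality shows that each prior gives mass at most $1/8$ to models outside $\cM_p$.

Take any estimator, and consider the event that its error is at least $\|s_1^2-s_0^2\|_q/2$. The probabilities of this event under the two mixtures add up to at least $3/4$. Models outside $\cM_p$ account for at most $1/4$ of this sum. The supremum of the probability over $\cM_p$ is therefore at least $1/4$.
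\end{proof}

\appendix
\section{The reversed drift}\label{app}

We prove Theorem~\ref{thm:rev} by bounding one level set of the score and then rescaling. Put $\Phi(x)=\min(x^2,|x|)$. There is a convex function between $\Phi$ and $2\Phi$, so Jensen's inequality holds for $\Phi$ up to a factor $2$. Also $\Phi(x+y)\le4\Phi(x)+4\Phi(y)$.

\subsection{A level set estimate}

\begin{lemma}\label{lem:level}
Let $\dd X_t=b(t,X_t)\,\dd t+\dd W_t$ on $[0,T]$, with $X_0=0$ and $b$ a Borel function of linear growth. Let $z_t$ be the score. There is an absolute constant $C_0$ such that
\[
\int_0^T\pp(|z_t|>C_0)\,\dd t\le C_0\Lambda,\qquad
\Lambda=\ee\int_0^T\Phi(b(t,X_t))\,\dd t+\log(2+\ee|X_T|).
\]
\end{lemma}

\begin{proof}
In this proof all constants are absolute. Integrals and convolutions are over $(t,x)\in\rr^2$, and a prime denotes $\partial_x$.

Continue $X$ with zero drift after time $T$. Redefine $\rho(t,\cdot)$ as $e^{-(t-T)_+}$ times the density of $X_t$ for $t>0$, and as zero for $t\le0$. Put $j=b\rho$ and $g=\rho\ind_{\{t>T\}}$, so that $g$ is a probability density on $\rr^2$. Let $\delta$ be the unit mass at the origin, $\nu=\delta-g$ and $\cH=\partial_t-\frac12\partial_x^2$. By It\^o's formula, in the sense of distributions,
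\begin{equation}\label{fp}
\cH\rho=-j'+\nu .
\end{equation}

Let $K(t,x)=e^{-|t|-|x|}/4$, $w=K*\rho$ and $J=K*j$. Then
\begin{equation}\label{w}
0<w\le\tfrac12,\qquad|w'|\le w,\qquad|\partial_tw|\le w,\qquad\cH w=-J'+K*\nu .
\end{equation}
We shall show that $\rho$ is comparable to the slowly varying function $w$ outside a small set, and that $\rho'$ is bounded by a multiple of $w$ outside another. The size of a function $f$ is measured by
\[
\cN(f)=\int\Phi(f/w)\,w=\int\min(f^2/w,|f|).
\]

Call a kernel $k$ \emph{admissible} if $\int|k|e^{|t|+|x|}$ is bounded by an absolute constant. By \eqref{w} and Minkowski's inequality, convolution with $k$ is bounded on $L_2(w^{-1}\dd t\,\dd x)$. It is also bounded on $L_1(\rr^2)$. Splitting $f$ according to whether $|f|\le w$, we get
\begin{equation}\label{conv}
\cN(k*f)\lesssim\cN(f)\qquad\text{for admissible }k .
\end{equation}

\emph{Step 1: $\cN(J)+\cN(w')\lesssim\Lambda$.} At each point, $J/w$ is an average of $b$. Jensen's inequality gives $\Phi(J/w)w\le2K*(\Phi(b)\rho)$, so $\cN(J)\le2\Lambda$.

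Multiply the equation for $w$ in \eqref{w} by $\log w$ and integrate by parts. This is allowed because $\log w$ is Lipschitz, while $w$, $\partial_tw$, $w'$, $w''$, $J$, $J'$ and $K*\nu$ are integrable functions with finite first moments. The time derivative contributes zero, and we obtain
\[
\frac12\int\frac{(w')^2}{w}=\int\frac{Jw'}{w}+\int K\log w-\int(K*g)\log w .
\]
The second term on the right is negative. Since $w\ge K*g$, the third term is at most the entropy of the probability density $K*g$. Under this density the means of $|t-T|$ and $|x|$ are at most $2$ and $2+\ee|X_T|$. The Laplace law maximises entropy for a given absolute moment, so the third term is $\lesssim\Lambda$. For the first term, $|w'|\le w$ implies
\[
|Jw'|/w\le\min(J^2/w,|J|)+(w')^2/(4w).
\]
Hence $\cN(w')=\int(w')^2/w\lesssim\cN(J)+\Lambda\lesssim\Lambda$.

\emph{Step 2: $\rho$ is comparable to $w$.} Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $G(t,x)=\chi(t)\phi_t(x)\ind_{\{t>0\}}$. Then $\cH G=\delta-F$, where $F=-(\partial_t\chi)\phi_t$ is supported in $1\le t\le2$. The kernels $G$, $G'$, $F$ and each fixed derivative of $F$ are admissible. Every integrable $f$ satisfies
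\begin{equation}\label{param}
f=F*f+G*\cH f .
\end{equation}

We apply this to $e=\rho-w$. By \eqref{fp} and \eqref{w},
\[
G*\cH e=-G'*(j-J)+G*(\nu-K*\nu),
\]
and the last term has $L_1$-norm at most $8$. Next, $(1-\partial_t^2)(1-\partial_x^2)w=\rho$. Substituting for $\partial_tw$ from \eqref{w}, we find
\[
e=-w''-\partial_t(1-\partial_x^2)\big(\tfrac12w''-J'+K*\nu\big).
\]
So $F*e$ is a sum of convolutions of derivatives of $F$ with $w'$, $J$ and $K*\nu$. By \eqref{conv} and Step 1, there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{e}
\cN(e)\le C_1(\cN(j)+\Lambda).
\end{equation}

Let $\Omega=\{w/2\le\rho\le2w\}$. Outside $\Omega$ we have $\Phi(e/w)w\ge\rho/2$, so $\int_{\Omega^c}\rho\le2\cN(e)$. Where $\rho\le2w$ we have $\Phi(j/w)w\le2\Phi(b)\rho$. Where $\rho>2w$ we use $\Phi(j/w)w\le|j|\le\tau\rho+\Phi(b)\rho/\tau$, which holds for any $\tau\in(0,1]$. Thus
\[
\cN(j)\le2\Lambda/\tau+2\tau\,\cN(e).
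\]
Take $\tau=1/(4C_1)$ and insert this into \eqref{e}. As $\cN(e)\le\int|e|<\infty$, the term with $\cN(e)$ can be absorbed. We conclude that
\begin{equation}\label{omega}
\cN(j)+\int_{\Omega^c}\rho\lesssim\Lambda .
\end{equation}

\emph{Step 3: the derivative.} Apply \eqref{param} to $\rho$ and differentiate:
\begin{equation}\label{der}
\rho'=F'*\rho+G'*\nu-G''*j .
\end{equation}
Since $|F'|\le C_2K$ for a constant $C_2$, the first term is bounded by $C_2w$. For the second,
\[
\int w\,\ind\{|G'*\nu|>w\}\le\int|G'*\nu|\lesssim1 .
\]
For the third we claim that
\begin{equation}\label{cz}
\int w\,\ind\{|G''*j|>w\}\lesssim\cN(j).
\end{equation}

By \eqref{der}, $G''*j$ is a locally integrable function on $\{t>0\}$, and \eqref{cz} is only meant there. By mollification, \eqref{conv} and Fatou's lemma, it is enough to prove \eqref{cz} for smooth $j\in L_1\cap L_2$.

The identity $\cH G=\delta-F$ shows that $G''$ has a bounded Fourier transform. Away from the origin, with $d=|t|^{1/2}+|x|$,
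\[
|G''|\lesssim d^{-3},\qquad|\partial_xG''|\lesssim d^{-4},\qquad|\partial_tG''|\lesssim d^{-5}.
\]
Convolution with $G''$ is therefore bounded on $L_2$, and it is of weak type $(1,1)$ by the Calder\'on--Zygmund theorem for the parabolic distance; see Chapter I, \S5 in \cite{stein}. Splitting $f$ at height $y$ gives
\begin{equation}\label{weak}
\mathrm{Leb}\{|G''*f|>y\}\lesssim\int\Phi(f/y),\qquad y>0 .
\end{equation}

Tile $\rr^2$ by unit squares $S$, and let $S^*$ be the concentric square of side $5$. The kernel $k=|G''|\ind_{\{|x|\ge2\}}$ is admissible. As $G$ vanishes outside $0\le t\le2$, on $S$ we have
\[
|G''*j|\le|G''*(j\ind_{S^*})|+k*|j| .
\]
By \eqref{conv}, $\int w\,\ind\{k*|j|>w/2\}\le4\cN(k*|j|)\lesssim\cN(j)$. By \eqref{w}, $w$ is comparable on $S^*$ to $y=\inf_Sw/2$. Hence \eqref{weak} yields
\[
\int_Sw\,\ind\{|G''*(j\ind_{S^*})|>w/2\}\lesssim\int_{S^*}\Phi(j/w)\,w .
\]
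Summation over $S$ proves \eqref{cz}.

On $\Omega$ we have $\rho\le2w$. So the integral of $\rho$ over the part of $\Omega$ where $|G'*\nu|>w$ or $|G''*j|>w$ is $\lesssim1+\cN(j)\lesssim\Lambda$. On the rest of $\Omega$, \eqref{der} gives
\[
|\rho'|\le(C_2+2)w\le2(C_2+2)\rho .
\]
Together with \eqref{omega}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rev}}
Use $\int_0^ts^2$ as the new time. This makes the dispersion coefficient equal to one, divides the drift by $s^2$ and leaves the score unchanged. It changes both integrals in the theorem by bounded factors. We may thus work in the setting of Lemma~\ref{lem:level}, with $T\le\cK^2$.

For $y>0$, the process $yX_{t/y^2}$ on $[0,y^2T]$ again has unit dispersion. Its drift and its score are those of $X$ divided by $y$. Lemma~\ref{lem:level}, applied to this process, gives
\[
\int_0^T\pp(|z_t|>C_0y)\,\dd t\le C_0\,\ee\int_0^T\Phi(b_t/y)\,\dd t+\frac{C_0}{y^2}\log(2+y\,\ee|X_T|).
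\]
Multiply by $py^{p-1}$ and integrate over $y\ge1$. For $y<1$ bound the left side by $T$ instead. Since $1<p<2$,
\[
\int_0^\infty y^{p-1}\Phi(x/y)\,\dd y=\Big(\frac1{p-1}+\frac1{2-p}\Big)|x|^p,
\]
and $\int_1^\infty y^{p-3}\log(2+y\,\ee|X_T|)\,\dd y\lesssim1+\ee|X_T|$. Finally,
\[
\ee|X_T|\le\sqrt T+T+\ee\int_0^T|b_t|^p\,\dd t .
\]
These bounds prove the theorem. \qed

\end{document}
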